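# Exploration Scavenging under Drift

Claude

*Autonomous unpublished manuscript*

## Abstract

Exploration scavenging estimates the value of a contextual bandit policy from the log of another policy, which may be unknown, deterministic and history-dependent. Its guarantee, due to Langford, Strehl and Wortman, requires every round to come from the same distribution. We remove this requirement. We give one estimator that, on every log and for every amount of drift, is within a factor $O(\ln T/\ln\ln T)$ of the minimax error available when the logged actions are fixed in advance and the amount of drift is known. We prove that this factor cannot be improved, even with two actions. Without drift, the same estimator sharpens the original bound, replacing its sum over actions by a single term and its logarithm of $T$ by an iterated logarithm.

## 1. Introduction

In the contextual bandit problem, an agent repeatedly sees an input, takes one of $k$ actions, and learns the reward of that action alone. Deployed systems keep long logs of such rounds, and these logs can be used to evaluate a new policy $h$ without running it. Most methods for doing so rely on recorded randomization. Langford et al. (2008) showed that randomization is unnecessary if the exploration policy ignores the current input. Their main result (their Theorem 3) states that if $T$ rounds are drawn independently from a distribution $D$, and action $a$ is taken $T_a$ times, then with probability $1-\delta$,

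$$\left|V_D(h)-\sum_{t=1}^T\frac{r_{t,a_t}I(h(x_t)=a_t)}{T_{a_t}}\right|\le\sum_{a=1}^k\sqrt{\frac{2\ln(2kT/\delta)}{T_a}}. \tag{1}$$

The assumption of a fixed $D$ is restrictive. A deterministic system takes different actions at different times, so changes in the world become confounded with differences between actions. A single change can give the estimator in Equation 1 a constant bias.

In this paper, we let the distribution change on every round. We first prove impossibility results. An explicit quantity $\Phi$, computed from the logged actions and the total drift, limits every estimator even if the actions were fixed in advance. When the actions depend on history, a further factor of order $\ln T/\ln\ln T$ can be unavoidable. We then construct an estimator that matches these limits without knowing the drift or the exploration policy. In the setting of Equation 1, its error is

$$O\left(\sqrt{\frac{\ln(\ln T/\delta)}{\min_aT_a}}\right).$$

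Section 4 applies the result to advertising logs in which ads are sometimes unavailable.

Several lines of work refine Equation 1 for a fixed distribution. Strehl et al. (2010) estimate propensities from nonrandom logs, and Li et al. (2015) give minimax analyses for a fixed randomized exploration policy. Kaufmann and Koolen (2021) give confidence intervals with iterated logarithms for linear functions of adaptively sampled means. For changing environments, Jagerman et al. (2019) and Chandak et al. (2022) develop importance-weighted estimators. Qin and Russo (2022) design an exploration algorithm for a Bayesian model of the variation.

The closest result we know is that of Waudby-Smith et al. (2022), who estimate the same time-averaged value under arbitrary drift. They need known, positive action probabilities, and they explicitly exclude deterministic algorithms such as UCB. Our results cover these algorithms and determine how much drift their logs can tolerate.

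## 2. The Contextual Bandit Setting with Drift

Let $\mathcal X$ be an input space and $\mathcal A=\{1,\dots,k\}$, with $k\ge2$. On each round $t=1,\dots,T$:

1. The world selects a distribution $D_t$ on $\mathcal X\times[0,1]^k$, and the exploration policy selects an action $a_t$. Both choices may depend on the past.
2. Conditionally on the past and on these choices, $(x_t,\vec r_t)$ is drawn from $D_t$.
3. The triple $(x_t,a_t,r_{t,a_t})$ is logged.

Given a policy $h:\mathcal X\to\mathcal A$, we wish to estimate its average value

$$V=\frac1T\sum_{t=1}^TE_{(x,\vec r)\sim D_t}[r_{h(x)}].$$

The *drift* is $\sum_{t<T}\|D_{t+1}-D_t\|_1$, where $\|D-D'\|_1=\sup_{|f|\le1}(E_Df-E_{D'}f)$. Taking every $D_t=D$ recovers the setting of Equation 1.

Define

$$Y_t=r_{t,a_t}I(h(x_t)=a_t),\qquad m_{t,a}=E_{D_t}[r_aI(h(x)=a)].$$

Then $Y_t\in[0,1]$ has conditional mean $m_{t,a_t}$. A *path* is a sequence $\mu=(\mu_1,\dots,\mu_T)$ of nonnegative vectors in $\mathbb R^k$ with $\|\mu_t\|_1\le1$. Its value and variation are

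$$V(\mu)=\frac1T\sum_{t,a}\mu_{t,a},\qquad \operatorname{var}(\mu)=\sum_{t<T}\|\mu_{t+1}-\mu_t\|_1.$$

Thus $m$ is a path and $V=V(m)$. Taking $f=\pm r_{h(x)}$, with a sign depending on $h(x)$, shows that $\operatorname{var}(m)$ is at most the drift.

Throughout, $T\ge16$, $0<\delta\le1/10$, $\ell=\ln(2/\delta)$, $\vec a=(a_1,\dots,a_T)$ and $T_{\min}=\min_aT_a$. A fraction with denominator zero equals $\infty$.

## 3. Evaluating Policies

We first identify what a log cannot reveal. We then give an estimator that attains these limits, and specialize its guarantee.

### 3.1. Impossibility Results

Our benchmark is the error achievable without adaptive exploration. Fix $\vec a$ in advance, and take $\mathcal X=\mathcal A$ and $h(x)=x$. Every problem reduces to this one, with no increase in drift, by replacing $x$ with $h(x)$. Let $R_\delta(\vec a,\Delta)$ be the infimum of the errors that an estimator can guarantee with probability $1-\delta$ over all fixed sequences $D_1,\dots,D_T$ of drift at most $\Delta$. This estimator may be tailored to $\vec a$ and $\Delta$.

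A log is uninformative if a change in rewards can hide where the relevant action is rarely taken. For $b\in\mathcal A^T$ and $S\subseteq\{1,\dots,T\}$, let $c(b,S)=|\{t\in S:a_t=b_t\}|$. Let $s(S)$ count the $t<T$ for which exactly one of $t,t+1$ lies in $S$. Define

$$\Phi(\vec a,\Delta)=\max_{b,S}\ \frac{|S|}{T}\min\left\{1,\ \frac{\Delta}{s(S)},\ \sqrt{\frac{\ell}{c(b,S)}}\right\},$$

where $b$ ranges over sequences that switch action at most $\Delta/4$ times. This is a combinatorial analogue of the modulus of continuity of Donoho and Liu (1991).

Let $b$ be constantly the least played action. Taking $S$ to be all rounds, or the rounds on which that action is not played, gives

$$\Phi\ge\min\{1,\sqrt{\ell/T_{\min}}\},\qquad \Phi\ge\tfrac12\min\{1,\Delta/T\}. \tag{2}$$

We use three standard facts (see Tsybakov, 2009). For laws $P_0,P_1$ and an event $A$, Pinsker's inequality gives $|P_0(A)-P_1(A)|\le\sqrt{\mathrm{KL}(P_1\|P_0)/2}$. The Bretagnolle–Huber inequality gives $P_0(A)+P_1(A^c)\ge\frac12e^{-\mathrm{KL}(P_1\|P_0)}$. Finally, the divergence of Bernoulli$(\frac12+u)$ from Bernoulli$(\frac12)$ is at most $4u^2$.

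**Theorem 1** *For every $\vec a$ and every $\Delta\ge0$, we have $R_\delta(\vec a,\Delta)\ge\Phi(\vec a,\Delta)/8$.*

**Proof:** Choose $(b,S)$ attaining $\Phi$, and let $u$ be the corresponding minimum of three terms. Set $x_t=b_t$, and give reward zero to all actions other than $b_t$. The reward of $b_t$ is Bernoulli, with mean $\frac12$ under $P_0$ and mean $\frac12+\frac u4I(t\in S)$ under $P_1$.

Both drifts are at most $2(\Delta/4)+s(S)u/2\le\Delta$, and the two values differ by $\Phi/4$. The divergence between the logs is at most $c(b,S)u^2/4\le\ell/4$. The error probabilities of any test therefore sum to at least $\frac12(\delta/2)^{1/4}>2\delta$. An estimator guaranteeing error below $\Phi/8$ would give a test contradicting this. ∎

The next theorem shows that history dependence has an additional cost. The exploration policy in the proof reacts to noise so as to imitate a drifting world. Related uses of adaptive designs in lower bounds appear in Khamaru et al. (2021) and Lattimore (2023).

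**Theorem 2** *There is a universal $c_0>0$ with the following property. Let $k=2$ and $T\ge3^{24}$. For every estimator $\hat V$, there are a deterministic exploration policy and a fixed sequence $D_1,\dots,D_T$ of drift at most $1$ such that, with probability greater than $0.3$,*

$$|\hat V-V|\ge\frac{c_0}{\sqrt\ell}\cdot\frac{\ln T}{\ln\ln T}\cdot R_\delta(\vec a,1).$$

**Proof:** Let $d$ be the largest integer with $d^{8d}\le T$. Then $d\ge3$ and $d=\Theta(\ln T/\ln\ln T)$. Set

$$\rho=d^2,\quad g=\rho^{d-1},\quad M=g^2,\quad u=\frac1{8g},\quad N_j=\frac{M\rho^{1-j}}d\quad(1\le j\le d).$$

Each $N_j$ is an integer. Let $B$ be the largest even integer with $M(d+1)B\le T$. Since $2M^2(d+1)^2\le d^{8d}$, we have $B\ge2M(d+1)$. It follows that $T-M(d+1)B\le B$ and $T\le B^2$.

*The logs.* Form $M$ consecutive episodes, each consisting of stages $0,\dots,d$ of $B$ rounds. Each episode has a depth $\xi\in\{1,\dots,d\}$, and its stages $1,\dots,\xi$ are called *sparse*. In sparse stage $j$, action 1 is played on the first $N_j$ odd rounds. In other stages it is played on every odd round. Action 2 is played on all remaining rounds, including those after the last episode.

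Let $M_j$ count the episodes of depth at least $j$, and define the event

$$\mathcal E=\left\{\frac g2\le M_d\le2g,\quad\sum_{j=2}^d\frac{M_j}{N_{j-1}}\le20\right\}.$$

*The benchmark is small on $\mathcal E$.* Fix such an action sequence and any distributions of drift at most 1. For each stage, estimate the contribution of action 2 by averaging $Y_t$ over its even rounds. Estimate the contribution of action 1 by averaging $Y_t$ over the plays of action 1, using the preceding stage if the current one is sparse and the current stage otherwise. Sum all these averages and multiply by $B/T$.

The bias of each average is at most the variation of the relevant coordinate of $m$ over two consecutive stages. Including the leftover rounds, the total bias is at most $3B/T$.

A play of action 1 in a sparse stage $j-1$ that is followed by a sparse stage has coefficient $B/(TN_{j-1})$. Every other coefficient is at most $4/T$. The squared coefficients therefore sum to at most $(20B^2+16T)/T^2\le36B^2/T^2$. Hoeffding's inequality gives

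$$R_\delta(\vec a,1)\le\frac{3B}T+\frac{6B}T\sqrt{\frac\ell2}\le\frac{8\sqrt\ell B}T. \tag{3}$$

*Two worlds.* In both worlds $h(x_t)=1$, action 2 has reward zero, and action 1 has Bernoulli rewards.

Under $P_1$, the depths are drawn independently in advance, with $P_1(\xi\ge j)=\rho^{1-j}$. Action 1 has mean $\frac12+u$ in the sparse stages of episodes of depth $d$, and mean $\frac12$ elsewhere. The count $M_d$ is binomial with mean $g\ge81$, and $E[M_j/N_{j-1}]=1/d$. By the inequalities of Chebyshev and Markov,

$$P_1(\mathcal E)\ge1-4/g-1/20\ge0.9.$$

On $\mathcal E$, the drift is at most $4uM_d\le1$, and $V\ge\frac12+dB/(16T)$.

Under $P_0$, the mean is always $\frac12$, so $V=\frac12$. After a sparse stage $j<d$, the exploration policy makes the next stage sparse with the conditional probability that $P_1$ assigns to this decision given the history.

*The worlds are close.* We apply the chain rule for divergence to the sequence of decisions and rewards. The decisions contribute zero by construction. Only rewards of action 1 in sparse stages contribute.

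Consider one such reward in stage $j$. Let $\alpha=P_1(\xi=d\mid\xi\ge j)=\rho^{j-d}$. Let $\Lambda$ be the likelihood ratio, for mean $\frac12+u$ against mean $\frac12$, of the earlier rewards of action 1 in this episode's sparse stages. Under $P_1$, the next reward has conditional mean $\frac12+up$, where

$$p=\frac{\alpha\Lambda}{\alpha\Lambda+1-\alpha}.$$

Write $E_*$ for expectation over independent fair rewards. Then $E_*\Lambda=1$ and $E_*\Lambda^2\le(1+4u^2)^{2N_1}\le e^{1/(8d)}\le2$. By convexity of $x\mapsto1/x$,

$$E_{P_1}[p^2\mid\xi\ge j]=E_*\frac{\alpha^2\Lambda^2}{\alpha\Lambda+1-\alpha}\le\alpha^2E_*[\alpha\Lambda+(1-\alpha)\Lambda^2]\le2\alpha^2.$$

Summing over episodes, stages and rewards,

$$\mathrm{KL}(P_1\|P_0)\le M\sum_{j=1}^d\rho^{1-j}N_j\cdot8u^2\rho^{2(j-d)}=8u^2M=\frac18.$$

Let $A=\{\hat V\ge\frac12+dB/(32T)\}$. Pinsker's inequality gives

$$P_0(\mathcal E\cap A)+P_1(\mathcal E\cap A^c)\ge0.9-0.25.$$

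In one of the two worlds, then, $\mathcal E$ holds and the error is at least $dB/(32T)$ with probability greater than $0.3$. By averaging, this remains true for some fixed random seed of the policy under $P_0$, or for some fixed depths satisfying $\mathcal E$ under $P_1$. Equation 3 completes the proof. ∎

### 3.2. Techniques for Policy Evaluation

We would like each observation to stand in for nearby rounds on which its action was not played. Dividing by a local count would make the weight depend on future actions, and hence on the observation itself. We instead assign weights online, as Deshpande et al. (2018) and Hadad et al. (2021) do in other adaptive settings. Our rule uses a cascade of leaky buckets, a device from network traffic control (Turner, 1986). The longer an action is neglected, the more weight its next plays receive.

Set $K=\lceil\sqrt{\ln T}\rceil\ge2$ and $H=\lceil\ln T/\ln K\rceil$. The rule has three parameters: an integer $1\le B\le T$, a rate $\lambda>0$, and $J\in\{0,H\}$. Put

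$$\lambda_j=\lambda K^{j-J},\qquad U=2(J+1)B,\qquad Z=\min\{T,U\}.$$

Each action has buckets $0,\dots,J$ of capacity $2B$, initially empty, and a reserve initially holding $Z$. On round $t$:

1. For action $a_t$, withdraw $\lambda_j$ from each bucket $j$ and $\lambda$ from the reserve. A container holding less than the requested amount is emptied.
2. Let $w_t$ be the total withdrawn, reduced if necessary so that the cumulative weight of action $a_t$ does not exceed $T$.
3. For every action, pour one unit into bucket 0. Excess spills from each bucket into the next, and excess from bucket $J$ is lost.

The weight $w_t$ depends only on $a_1,\dots,a_t$, and $0\le w_t\le3\lambda$.

For $1\le i\le\lfloor T/B\rfloor$, *block* $i$ consists of rounds $(i-1)B+1,\dots,iB$. It is *$\nu$-starved for $a$* if it contains fewer than $3B/\nu$ plays of $a$. For a path $\mu$, define

$$G(\nu)=B\sum_{i,a}\mu_{iB,a}\,I(\text{block }i\text{ is }\nu\text{-starved for }a).$$

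The first lemma bounds the bias and variance of the weights in terms of $G$.

**Lemma 3** *For every action sequence and every path with $\operatorname{var}(\mu)\le\Delta$,*

$$\Big|TV(\mu)-\sum_tw_t\mu_{t,a_t}\Big|\le G(\lambda)+B\Delta+U(1+\Delta), \tag{4}$$

$$\sum_tw_t^2\mu_{t,a_t}\le4\lambda_0T+4\sum_{j=1}^J\lambda_jG(\lambda_{j-1})+24\lambda B\Delta+6\lambda Z(1+\Delta). \tag{5}$$

*If no block is $\lambda$-starved for any action, the right side of Equation 4 can be replaced by $U\Delta$.*

**Proof:** Let $o^j_{t,a}\in[0,1]$ be the spill from bucket $j$ of action $a$ on round $t$. No bucket spills in block 1.

Suppose block $i$ is not $\lambda_j$-starved for $a$. At least $3B$ units are requested from bucket $j$ during this block, and at most $3B$ are available. The bucket is therefore empty after some withdrawal. At most $2B$ units enter between that moment and the end of round $(i+1)B$, so it does not spill in the $B$ rounds following block $i$.

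For $iB<t\le\min\{T,(i+1)B\}$, replace $\mu_t$ by $\mu_{iB}$. The total $\ell_1$ cost of these replacements is at most $B\Delta$. Hence

$$\sum_{t,a}\mu_{t,a}o^j_{t,a}\le G(\lambda_j)+B\Delta. \tag{6}$$

We also use summation by parts. For any array with $e_{0,a}=0$,

$$\sum_{t,a}\mu_{t,a}(e_{t,a}-e_{t-1,a})=\sum_a\mu_{T,a}e_{T,a}-\sum_{t<T,\,a}e_{t,a}(\mu_{t+1,a}-\mu_{t,a}). \tag{7}$$

*Bias.* After round $t$, let $q_{t,a}$ be the total content of the buckets of $a$. Let $O_{t,a}$ be its total loss and $z_{t,a}$ its total withdrawal from the reserve. Its cumulative weight is $W_{t,a}=\min\{T,\ t-q_{t,a}-O_{t,a}+z_{t,a}\}$. Thus

$$e_{t,a}:=t-O_{t,a}-W_{t,a}=\max\{t-O_{t,a}-T,\ q_{t,a}-z_{t,a}\}\in[-U,U].$$

The increments of this array are $1-o^J_{t,a}-w_tI(a_t=a)$. Equations 6 and 7 now give Equation 4.

If no block is $\lambda$-starved, nothing is lost. Each action is also played at least $3B\lfloor T/B\rfloor/\lambda\ge T/\lambda$ times, so its reserve is exhausted. Then $z_{T,a}=Z\ge q_{T,a}$ and $e_{T,a}=0$. Only the last term of Equation 7 remains, and its magnitude is at most $U\Delta$.

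*Variance.* Let $y^j_t$ and $y_t$ be the withdrawals on round $t$ from bucket $j$ and from the reserve. Since $\sum_{i\le j}\lambda_i\le2\lambda_j$, expanding the square gives

$$w_t^2\le4\sum_j\lambda_jy_t^j+6\lambda y_t.$$

A withdrawal from a bucket is at most its inflow minus the change in its content. Apply Equation 7 to these contents, which lie in $[0,2B]$, and Equation 6 to the inflows. We obtain

$$\sum_ty_t^0\mu_{t,a_t}\le T+2B\Delta,\qquad \sum_ty_t^j\mu_{t,a_t}\le G(\lambda_{j-1})+3B\Delta\quad(j\ge1).$$

Finally, $\sum_ty_t\mu_{t,a_t}\le Z\sum_a\max_t\mu_{t,a}\le Z(1+\Delta)$. Combining these bounds gives Equation 5. ∎

The second lemma shows that when $\Phi$ is small, little value lies in starved blocks.

**Lemma 4** *Let $\Delta>0$ and $\epsilon=\Phi(\vec a,\Delta)$. Suppose that $4\epsilon T/\Delta\le B\le T$ and $0<\nu\le2\epsilon T/\ell$.*

*(i) If some block is $\nu$-starved for some action, then $B\le3\epsilon^2T^2/(\ell\nu)$.*

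*(ii) Every path with $\operatorname{var}(\mu)\le\Delta$ has $G(\nu)\le15\epsilon^2T^2/(\ell\nu)$.*

**Proof:** Let $b$ be constant on blocks, with at most $\Delta/4$ switches. Let $S$ be a union of $g\ge1$ blocks, each $\nu$-starved for the action that $b$ assigns to it. Then $s(S)\le2g$ and $c(b,S)\le3gB/\nu$, so

$$\epsilon\ge\min\left\{\frac{gB}T,\ \frac{B\Delta}{2T},\ \frac1T\sqrt{\frac{\ell\nu gB}3}\right\}.$$

The middle term is at least $2\epsilon$, and $\epsilon>0$ by Equation 2. Therefore

$$gB\le\max\left\{\epsilon T,\ \frac{3\epsilon^2T^2}{\ell\nu}\right\}=\frac{3\epsilon^2T^2}{\ell\nu}. \tag{8}$$

Taking $g=1$ and $b$ constant proves (i).

For (ii), extend $\mu_{iB}$ to a probability vector $p_i$ by giving the missing mass to action 1. Couple consecutive $p_i$ maximally to obtain random actions $\beta_i\sim p_i$ with

$$\Pr(\beta_i\ne\beta_{i+1})=\tfrac12\|p_i-p_{i+1}\|_1\le\|\mu_{iB}-\mu_{(i+1)B}\|_1.$$

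The sequence $\beta$ has at most $\Delta$ switches in expectation. Moreover, $G(\nu)$ is at most $B$ times the expected number of blocks $i$ that are $\nu$-starved for $\beta_i$.

Cut $\beta$ at every $(\lfloor\Delta/4\rfloor+1)$-th switch. The expected number of pieces is at most $1+\Delta/(\lfloor\Delta/4\rfloor+1)\le5$. Each piece extends to a sequence $b$ with at most $\Delta/4$ switches by repeating its first and last actions. Applying Equation 8 to each piece proves (ii). ∎

The right parameters depend on the unknown drift. We avoid choosing them by fitting the least variable path that passes a family of residual tests, following a principle used in nonparametric regression (Davies & Kovac, 2001).

Let $B$ range over $T$ and the powers of two in $[1,T]$, and let $J\in\{0,H\}$. Let $\lambda$ and $\kappa$ range over the powers of two in $[1,T^3]$, subject to $\kappa\ge3\lambda$. There are $\Gamma=O(\ln^3T)$ choices. Set $L=\ell+\ln\Gamma$, which is $O(\ln(\ln T/\delta))$. Call a path *plausible* if, for every choice,

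$$\Big|\sum_tw_t(Y_t-\mu_{t,a_t})\Big|\le\frac1\kappa\sum_tw_t^2\mu_{t,a_t}+\kappa L. \tag{9}$$

Our estimator is $\hat V=V(\hat\mu)$, where $\hat\mu$ is a plausible path of minimum variation. If no path is plausible, set $\hat V=0$. Finding $\hat\mu$ is a linear program with $O(kT)$ variables.

We can now prove the main result. Let $n(B)$ be the smallest number of plays of any action in any $B$ consecutive rounds.

**Theorem 5** *There is a universal constant $C$ such that the following holds for every policy $h$, and every world and exploration policy as in Section 2. With probability at least $1-\delta$, simultaneously for every $\Delta$ at least as large as the drift,*

$$|\hat V-V|\le C\min_{1\le B\le T}\left\{\frac{\Delta B}T+\sqrt{\frac{B\ln(\ln T/\delta)}{T\,n(B)}}\right\} \tag{10}$$

*and*

$$|\hat V-V|\le C\,\frac{\ln T}{\ln\ln T}\,\Phi(\vec a,\Delta)\le8C\,\frac{\ln T}{\ln\ln T}\,R_\delta(\vec a,\Delta). \tag{11}$$

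**Proof:** Fix one test and put $v_t=w_t/\kappa\in[0,1]$. This number is determined before $(x_t,\vec r_t)$ is drawn. Since $e^x\le1+x+x^2$ for $|x|\le1$, and $Y_t^2\le Y_t$, the conditional expectation of $e^{\pm v_tY_t}$ is at most $\exp(\pm v_tm_{t,a_t}+v_t^2m_{t,a_t})$. Consequently,

$$E\exp\Big(\pm\sum_tv_t(Y_t-m_{t,a_t})-\sum_tv_t^2m_{t,a_t}\Big)\le1.$$

By Markov's inequality and a union bound, $m$ is plausible with probability at least $1-2\Gamma e^{-L}=1-\delta$. The rest of the argument is deterministic on this event.

Both $m$ and $\hat\mu$ are plausible and have variation at most $\Delta$. Suppose that, for some test, the left sides of Equations 4 and 5 are at most $A_1$ and $A_2$ for all paths of variation at most $\Delta$. Comparing both $TV(m)$ and $TV(\hat\mu)$ with $\sum_tw_tY_t$ gives

$$\tfrac T2|\hat V-V|\le A_1+A_2/\kappa+\kappa L. \tag{12}$$

It remains to select a test. We always have $|\hat V-V|\le1$.

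*Proof of Equation 10.* Rounding $B$ up to the grid at most doubles it and does not decrease $n(B)$. We may therefore assume that $B$ is in the grid and that $n(B)\ge1$. Take $J=0$ and a power of two $\lambda\in[3B/n(B),6B/n(B))$. If $\lambda L>T$, the claim is trivial. Otherwise take a power of two

$$\kappa\in\big[3\sqrt{\lambda T/L},\ 6\sqrt{\lambda T/L}\big).$$

Then $3\lambda\le\kappa\le T^3$, so this is one of our tests. No block is $\lambda$-starved, and $Z(1+\Delta)\le T+2B\Delta$. Lemma 3 allows $A_1=2B\Delta$ and $A_2=10\lambda T+36\lambda B\Delta$. The right side of Equation 12 is then at most $14B\Delta+10\sqrt{\lambda TL}$, which proves Equation 10.

*Proof of Equation 11.* The second inequality is Theorem 1. For the first, let $\epsilon=\Phi(\vec a,\Delta)$. We may assume $\epsilon<1/2$. Equation 2 then gives

$$\epsilon^2\ge\ell/T_{\min}\ge\ell/T,\qquad\Delta\le2\epsilon T.$$

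If $\Delta\le8\epsilon$, the preceding argument with $B=T$ gives error $O(\epsilon\sqrt{L/\ell})$. This suffices, because $L/\ell=O(\ln\ln T)$.

Suppose instead that $\Delta>8\epsilon$. Take $J=H$, and let $B,\lambda,\kappa$ be the smallest powers of two satisfying

$$B\ge\frac{4\epsilon T}\Delta,\qquad\lambda\ge\frac{\epsilon T\min\{1,\Delta\}}\ell,\qquad\kappa\ge\frac{6\sqrt{HK}\,\epsilon T}\ell.$$

All three right sides are at least 1, so each parameter is less than twice its lower bound. In particular, $B<T$ and $3\lambda\le\kappa\le T^3$. This is again one of our tests. Also, $B\Delta\le8\epsilon T$ and $U\le4HB$.

We first bound the bias. If $\Delta\ge1$, Lemma 4(ii) gives $G(\lambda)\le15\epsilon T$, and Equation 4 is at most $(15+8+64H)\epsilon T$. If $\Delta<1$, no block is $\lambda$-starved, since Lemma 4(i) would give $B\le3\epsilon T/\Delta$. The bias is then at most $U\Delta\le32H\epsilon T$. In both cases we may take $A_1=87H\epsilon T$.

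For the variance, note that $\lambda_0\le\lambda/T\le1\le\epsilon^2T/\ell$ and $\lambda(1+\Delta)\le4\epsilon T\Delta/\ell$. By Lemma 4(ii), the four terms in Equation 5 are at most $\epsilon^2T^2/\ell$ times

$$4,\qquad60HK,\qquad384,\qquad768H,$$

respectively. We may thus take $A_2=640HK\epsilon^2T^2/\ell$. Equation 12 becomes

$$|\hat V-V|\le2\epsilon\left(87H+(107+12L/\ell)\sqrt{HK}\right).$$

Since $H=O(\ln T/\ln\ln T)$, $K=O(\sqrt{\ln T})$ and $L/\ell=O(\ln\ln T)$, this is $O(\epsilon\ln T/\ln\ln T)$. ∎

For each fixed $\delta$, Theorem 2 shows that the factor in Equation 11 has the best possible order. This is so even for estimators that are told that the drift is at most 1.

If a bound $\Delta$ on the drift is known, the proof also supplies a confidence interval. The values of the plausible paths with variation at most $\Delta$ form an interval that contains $V$ with probability at least $1-\delta$. Its length obeys the bounds in Equations 10 and 11.

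### 3.3. Tighter Bounds in Special Cases

When plays are spread regularly, Equation 10 avoids the factor $\ln T/\ln\ln T$. Taking $B=T$ gives a direct strengthening of Equation 1.

**Corollary 6** *If the drift is at most $\Delta$, then with probability at least $1-\delta$,*

$$|\hat V-V|\le C\left(\Delta+\sqrt{\frac{\ln(\ln T/\delta)}{T_{\min}}}\right).$$

Suppose there is no drift and every $T_a=n$. Equation 1 has order $k\sqrt{\ln(kT/\delta)/n}$. For binary rewards, projecting the confidence region of Kaufmann and Koolen (2021) gives worst-case order $\sqrt{(k\ln\ln n+\ln(1/\delta))/n}$. Corollary 6 has no factor depending on $k$. This stationary case could also be obtained directly by keeping the first $T_{\min}$ plays of each action. Variance-sensitive bounds can be smaller for particular policies $h$ when the counts are unequal.

Under drift, the gain can be the difference between consistency and inconsistency. Let $6$ divide $T$, and let $h$ always choose action 1. Give that action reward 1 in the first half of the log and reward 0 in the second, so that the drift is 2 and $V=1/2$. Let the exploration policy repeat $1,1,2$ in the first half and $1,2,2$ in the second. Each action is played $T/2$ times, yet the estimator in Equation 1 equals $2/3$. Equation 10 with $B=3$ gives error $O(\sqrt{\ln(\ln T/\delta)/T})$.

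### 3.4. Multiple Exploration Policies

Langford et al. (2008) observed that input-dependent policies can themselves be treated as actions, provided the choice among them ignores the current input. Theorem 5 applies after the same reduction.

Suppose a system cycles through $k$ such policies, running each for $\tau$ rounds, where $k\tau$ divides $T$. Then $n(k\tau)=\tau$. Any fixed rule that uses the input to choose among these policies can be evaluated with error

$$O\left(\frac{\Delta k\tau}T+\sqrt{\frac{k\ln(\ln T/\delta)}T}\right).$$

Both terms are necessary in the worst case, apart from the iterated logarithm. The second is forced by Equation 2. For the first, let $b$ be constant and let $S$ contain the rounds on which its policy is not running. This gives $\Phi\ge\frac12\min\{1,\Delta k\tau/(2T)\}$.

## 4. Application to Internet Advertising

Ads disappear from a log when campaigns pause or budgets run out. Equation 10 then needs a window longer than the longest outage, so it multiplies the length of that outage by the entire drift. Equation 11 charges only for the share of traffic affected.

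**Corollary 7** *Divide the log into periods of $B$ rounds, where $B$ divides $T$. Suppose the drift is at most $\Delta$, and every ad is shown at least $n$ times in all but a fraction $\gamma$ of the periods. Then with probability at least $1-\delta$,*

$$|\hat V-V|\le C\frac{\ln T}{\ln\ln T}\left(\gamma+\frac{2\Delta B}T+\sqrt{\frac{B\ell}{nT}}\right).$$

**Proof:** Fix $(b,S)$ in the definition of $\Phi$, and let $u$ be the corresponding minimum. The exceptional periods contain at most $\gamma T$ rounds. At most $\Delta/4+s(S)$ periods contain a switch of $b$ or a boundary of $S$.

Every other period meeting $S$ lies inside $S$ and has constant $b$. If there are $g\le T/B$ such periods, then $c(b,S)\ge gn$. Hence

$$u|S|\le\gamma T+(\Delta/4+\Delta)B+B\sqrt{g\ell/n}.$$

Dividing by $T$ bounds $\Phi$, and Equation 11 gives the claim. ∎

The estimator is given none of $B$, $n$, $\gamma$ or $\Delta$. The outages may depend on earlier clicks, as they do when clicks exhaust a budget.

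## 5. Conclusion

Exploration scavenging does not need a fixed distribution. For any log and any amount of drift, $\Phi$ determines the minimax error up to a factor $O(\ln T/\ln\ln T)$. One estimator achieves this guarantee under every history-dependent exploration policy that ignores the current input. At fixed confidence, the worst-case cost of such history dependence is exactly of order $\ln T/\ln\ln T$.

Our benchmark is a worst case over evaluation policies, and Theorem 2 concerns estimators that are not told the exploration policy. We leave open how much can be gained by adapting to a particular $h$, or by knowing the exploration algorithm.
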